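\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf An early-time ramp implies ergodicity and Wigner--Dyson
statistics for arbitrarily coupled Haar blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear ramp in the spectral form factor is routinely read as evidence of
quantum chaos, and a steeper ramp as evidence of a glass with several ergodic
sectors. We justify such inferences for Floquet operators $U=DW$ of size $N$,
where $D$ consists of $P$ independent Haar-random blocks and $W$ is an arbitrary
unitary independent of $D$. Suppose that the form factor does not exceed the
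random matrix ramp, in a cumulative sense, up to a time $t_*$ with
$P\ll t_*\le N$. We prove that the time-averaged dynamics then thermalizes over
the blocks, that almost all eigenstates are spread evenly over them, and that all
local level correlations converge to those of the sine process. Nothing is
assumed about later times. For bounded $P$ these properties are all equivalent
to the ramp. If the blocks fall into $\kappa$ given groups of comparable size, and
the ramp is enhanced by at most $\kappa$ before the escape time from the groups,
then the local spectrum is that of a model with $\kappa$ blocks. We also prove the
Winer--Swingle formula, which equates the enhancement with the total return
probability, at every time well below the Heisenberg time of the smallest block.
\end{abstract}

\tableofcontents

\section{Introduction}

The spectral form factor (SFF), $K(t)=\E|\tr U^t|^2$, is a standard test for
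quantum chaos~\cite{Haake}. For a Haar-random unitary of size $N$ it equals
$\min(t,N)$, a linear ramp which ends at the Heisenberg time $N$. When the same
ramp is found in a physical model, one usually concludes that the model
thermalizes, that its eigenstates are ergodic, and that its levels obey random
matrix statistics. None of this follows in general. The SFF is a two-point
function of the eigenvalues, its definition makes no reference to eigenvectors,
and analytic calculations often reach only $t\ll N$~\cite{BKP,FCDC,CES}.

Similar reasoning is applied to glasses, where a ramp steeper by a factor
$\kappa$ is taken to mean that the system acts as $\kappa$ weakly coupled random
matrices~\cite{WS,SpinGlass}. To follow this picture to late times, Barney et
al.~\cite{BRP} introduced the block Rosenzweig--Porter (BRP) model. It has $P$
Gaussian blocks of size $M=N^d$, coupled by Gaussian matrix elements of variance
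of order $N^{-\gamma}$. In the units used here their result for $1<\gamma<2$ is
\begin{equation}\label{eq:BRP}
K(t)\approx(1-e^{-\Gamma t})\min(t,N)+e^{-\Gamma t}\min(Pt,N),
\qquad \Gamma\sim N^{1-\gamma}.
\end{equation}
This curve changes shape at $\gamma=1+d$, where the Thouless time $1/\Gamma$
passes the block Heisenberg time $M$. By counting resonances they argued that the
eigenstates become fully delocalized at the same point. The coincidence raises
the question studied here. Does the SFF alone decide whether a system of coupled
chaotic sectors is ergodic, whatever the coupling may be?

We work with the Floquet counterpart of the BRP model and leave the coupling
free:
\begin{equation}\label{eq:model}
U=DW,\qquad D=\bigoplus_{i=1}^P D_i .
\end{equation}
The blocks $D_i$ are independent Haar unitaries of any sizes $M_i$, with
$\sum_iM_i=N$, and the subspaces on which they act are the sectors. The coupling
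$W$ is any unitary, either deterministic or random and independent of $D$. Unequal
sectors, nested hierarchies of barriers and lattices of any dimension are all
included. We measure the excess of the SFF over a ramp of slope $\kappa$ by
\begin{equation}\label{eq:eps}
\eps_\kappa(t_*)=\frac1{t_*}\,\max_{0\le u\le t_*}
\Big[P+\sum_{t=1}^{u}\Big(\frac{K(t)}{t}-\kappa\Big)\Big],
\qquad t_*\in\{1,\dots,N\}.
\end{equation}
This involves only the number of sectors and the SFF up to time $t_*$. It can be
small only if $t_*\gg P$.

Our main result is Theorem~\ref{thm:main}, with its limiting form in
Corollary~\ref{cor:limit}. \emph{If $\eps_1(t_*)\to0$ for some choice of $t_*$,
then the time-averaged dynamics thermalizes over the sectors, almost all
eigenstates are spread evenly over them, and every local correlation function of
the levels converges to that of the sine process.} In particular the early ramp
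forces the rest of the ramp and the plateau, in the sense of weak convergence.
The error bounds are uniform in $N$, $P$, the sizes $M_i$ and the coupling. For
bounded $P$ each of the three conclusions is equivalent to the hypothesis
(Theorem~\ref{thm:equiv}). The statements about eigenstates and levels also hold
with time reversal symmetry, where the critical slope is $2$
(Theorem~\ref{thm:COE}).

The hypothesis holds whenever $K(t)\le(1+o(1))t$ for $t_{\rm Th}<t\le t_*$, with
$t_{\rm Th}\ge1$ and $Pt_{\rm Th}\ll t_*\le N$. Such a window exists precisely
when $t_{\rm Th}\ll N/P$. Thus a ramp which sets in well before the mean block
Heisenberg time, and persists through such a window, certifies ergodic
eigenstates for every coupling. For a form factor of the shape~\eqref{eq:BRP}
this is the range $\gamma<1+d$ predicted in Ref.~\cite{BRP}.

We then turn to enhanced ramps. Winer and Swingle~\cite{WS} argued that $K(t)/t$
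is the total probability of returning to the initial sector, a relation with
roots in semiclassics~\cite{AIS}. The BRP model was built in part to test their
theory. Theorem~\ref{thm:TRP} proves the relation for every $W$ and at each
individual time, with relative error at most $t/\min_iM_i$.
Proposition~\ref{prop:deloc} shows that a mean enhancement $\kappa$, at times
well below $N/\kappa$, forces eigenstates to fill a fraction of order at least
$1/\kappa$ of the Hilbert space. Theorem~\ref{thm:glass} treats sectors that fall
into $\kappa$ given, weakly connected groups of comparable size. If
$\eps_\kappa\to0$ before the escape time from the groups, then each group acts as
a single Haar block, however complicated its interior is.

Rigorous work on related models runs in the opposite direction. It starts from a
specified coupling and proves delocalization and universality, for finitely many
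Wigner blocks~\cite{SYY} or for block band matrices~\cite{YY,LY,GR}. Links from
spectra to eigenfunctions have been proposed at Anderson
transitions~\cite{CKL,BG}. Vikram and Galitski~\cite{VG} obtained exact
constraints on dynamics from spectral data, including a lower bound on return
probabilities by the SFF. We know of no earlier theorem that deduces higher
correlations, or eigenstate ergodicity in a prescribed basis, from the early-time
SFF.

The proof rests on an extremal property. Each sector makes a positive contribution
to the slope of the ramp, and that contribution has an explicit lower bound. The
lower bounds add up to the random matrix slope, so a ramp of that slope nearly
saturates them. Saturation means that one sector, if made absorbing, would drain
the whole system quickly. The three conclusions follow from this. Several tools
are borrowed: the first-return matrix of scattering quantization~\cite{DS}, the
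quantum form of Kac's recurrence lemma~\cite{BGVW}, spectral
averaging~\cite{SW}, and the eigenvalue counting method of Ref.~\cite{CGK}. The
step from ergodic eigenstates to level statistics is a version of the mean-field
reduction of Bourgade, Erd\H os, Yau and Yin~\cite{BEYY}. We use the exact
invariance of the blocks throughout, so our results do not cover Hamiltonians with
Gaussian blocks.

Section~\ref{sec:review} fixes notation and lists the standard facts we use.
Section~\ref{sec:constr} decomposes the SFF into contributions of the sectors and
bounds them from below. Section~\ref{sec:chaos} proves the main theorem, and
Section~\ref{sec:glass} treats enhanced ramps. Open questions are collected in
Section~\ref{sec:concl}. The Appendix shows that the term $P$ in
Eq.~\eqref{eq:eps} cannot be dropped.

\section{Review of the spectral form factor and related diagnostics}
\label{sec:review}

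Let $\Pi_i$ project onto sector $i$, and let $\rho_i=M_i/N$. We write
$\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\E_D$ for the average at fixed
$W$. The law of $U$ is unchanged if $U$ is multiplied on the left by a fixed
block-diagonal unitary, and in particular by a phase.

Time averages use the geometric weights $x^t/T$, $t\ge0$, where $T>1$ and
\begin{equation}\label{eq:scales}
x=r^2=1-\frac1T,\qquad G=\frac NT .
\end{equation}
The mean slope of the ramp on the timescale $T$ is
\begin{equation}
a(T)=\frac1T\Big[P+\sum_{t\ge1}x^t\,\frac{K(t)}t\Big].
\end{equation}
We compare the SFF with three other diagnostics.

\begin{itemize}
\item \emph{Thermalization.} The probability of passing from sector $i$ to
sector $j$ in time $t$ is $p_t(i,j)=\E\|\Pi_jU^t\Pi_i\|_2^2/M_i$, and the total
return probability is $R(t)=\sum_ip_t(i,i)$. Let $\bar p_T$ and $\bar R(T)$ be
their time averages. The mean distance from equilibrium is
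\[
d(T)=\frac12\sum_{i,j}\rho_i\,|\bar p_T(i,j)-\rho_j| .
\]

\item \emph{Eigenstate ergodicity.} Let $\psi_1,\dots,\psi_N$ be the normalized
eigenvectors of $U$, and put $w_i(\psi)=\|\Pi_i\psi\|^2$. We set
\[
\Delta_i=\frac1N\,\E\sum_n\Big|\frac{w_i(\psi_n)}{\rho_i}-1\Big|,\qquad
\Delta=\sum_i\rho_i\Delta_i
=\frac1N\,\E\sum_{n,i}|w_i(\psi_n)-\rho_i| .
\]

\item \emph{Level statistics.} The unfolded spectrum of a unitary $V$ of size $m$
is the periodic set $\{m\theta/2\pi: e^{i\theta}\in{\rm spec}\,V\}$. Let $n_V(s)$
be its number of points in $(0,s]$. The unfolded spectrum of $U$ is a stationary
point process of unit density.
\end{itemize}

We use the following known facts.

\begin{enumerate}
\item[(F1)] A Haar unitary (CUE matrix) $D$ of size $M$ satisfies
$\E|\tr D^k|^2=\min(k,M)$ for $k\ge1$. Its spectrum is simple, and given the
spectrum each eigenvector is uniform on the sphere. As $M\to\infty$ its unfolded
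spectrum converges to the sine process, the determinantal process with kernel
$\sin\pi(s-s')/\pi(s-s')$~\cite{Haake}.

\item[(F2)] If $v$ is uniform on the unit sphere of $\mathbb C^M$ and
$0\le Y\le1$, then $Mv^*Yv$ has mean $\tr Y$ and variance at most $\tr Y$. On the
real sphere the variance is at most $2\tr Y$.

\item[(F3)] Let $y\in[0,\infty)^M$ and $k\le M$. The average of any monomial of
degree $k$ over the permutations of $y$ is at least $e_k(y)/\binom Mk$, where
$e_k$ is the elementary symmetric polynomial (Muirhead's inequality~\cite{HLP}).

\item[(F4)] An analytic one-parameter family of unitaries has analytic
eigenphases and orthonormal eigenvectors. Their velocities are given by
first-order perturbation theory~\cite{Kato}.
\end{enumerate}

\section{Construction of the spectral form factor}\label{sec:constr}

The results of this section hold for every model of the form~\eqref{eq:model},
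with no assumption on its SFF. We fix a sector $i$ and abbreviate $\Pi=\Pi_i$ and
$M=M_i$.

\subsection{The return matrix}

Let $A=(1-\Pi)U$ be the evolution in which sector $i$ absorbs. For $0<r\le1$
define the following maps on that sector:
\begin{equation}
\Psi_r=(1-rA)^{-1}\Pi,\qquad X_r=r\,\Pi W\Psi_r .
\end{equation}
The vector $\Psi_rv$ is the wave emitted by a source $v$ in the sector, damped by
$r$ at each step, and $X_rv$ is the part of it which returns. Both maps are
independent of $D_i$. The law of $A$ is invariant under phases, so $1-A$ is almost
surely invertible and the case $r=1$ makes sense.

\begin{lemma}\label{lem:return}
We have
\begin{gather}
(1-rU)\Psi_r=\Pi(1-D_iX_r),\qquad
\det(1-rU)=\det(1-rA)\det(1-D_iX_r),\label{eq:factor}\\
1-X_r^*X_r=(1-r^2)\,\Psi_r^*\Psi_r,\label{eq:flux}\\
\E_D\,\Psi_r\Psi_r^*\le1\qquad(r<1),\label{eq:Kac}\\
\|\Psi_1v\|^2\ge r\,\|\Psi_rv\|^2 .\label{eq:undamp}
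\end{gather}
In particular $\|X_r\|\le r$, and $X_1$ is unitary.
\end{lemma}

\begin{proof}
Since $U=A+D_i\Pi W$, we have $1-rU=(1-rA)(1-r\Psi_rD_i\Pi W)$, which gives
Eq.~\eqref{eq:factor}. Because $\Pi A=0$, we have $\Pi\Psi_rv=v$. The vector
$rU\Psi_rv$ has component $D_iX_rv$ inside the sector and $\Psi_rv-v$ outside it.
Hence
\[
r^2\|\Psi_rv\|^2=\|X_rv\|^2+\|\Psi_rv\|^2-\|v\|^2,
\]
which is Eq.~\eqref{eq:flux}. Together with $\|\Psi_rv\|\ge\|v\|$ it gives the
last assertion.

Averaging over the phase of $A$ gives
$\E_D\Psi_r\Psi_r^*=\sum_tr^{2t}\,\E_DA^t\Pi A^{*t}$. Since $\Pi=1-AA^*$, the sum
without the factors $r^{2t}$ telescopes and is at most $1$. This proves
Eq.~\eqref{eq:Kac}. Finally, for any contraction $A$,
\[
\|(1-rA)z\|^2-r\|(1-A)z\|^2=(1-r)\big(\|z\|^2-r\|Az\|^2\big)\ge0 .
\]
The choice $z=(1-rA)^{-1}(1-A)^{-1}v$ gives Eq.~\eqref{eq:undamp}.
\end{proof}

From now on $r$ is given by Eq.~\eqref{eq:scales}. The central quantity is
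\begin{equation}\label{eq:g}
g_i=\tr(1-X_r^*X_r)=\frac{\|\Psi_r\|_2^2}{T},
\qquad 0\le g_i\le M_i,\qquad \E g_i\le G .
\end{equation}
The last bound follows from Eq.~\eqref{eq:Kac}. Roughly speaking, $g_i/G$ is the
fraction of the Hilbert space which is connected to sector $i$ within time $T$.

\subsection{The contribution of each sector}

For $\ell=(\ell_1,\dots,\ell_P)$ with $|\ell|=\sum_j\ell_j=t\ge1$, let
$\Lambda_\ell$ be the part of $t^{-1}\tr U^t$ which is homogeneous of degree
$\ell_j$ in each $D_j$. It collects the closed paths which spend $\ell_j$ steps in
sector $j$. Each block has an independent uniform phase, so the $\Lambda_\ell$
are orthogonal. With $\nu(\ell)=\E|\Lambda_\ell|^2$ we obtain
\begin{equation}\label{eq:split}
\frac{K(t)}t=t\sum_{|\ell|=t}\nu(\ell)
=\sum_{i=1}^P\ \sum_{|\ell|=t}\ell_i\,\nu(\ell).
\end{equation}
The $i$th term is the contribution of sector $i$ to the slope.

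To evaluate it, take the logarithm of the determinant in Eq.~\eqref{eq:factor}:
\[
\sum_{t\ge1}\frac{r^t}t\tr U^t
=\sum_{t\ge1}\frac{r^t}t\tr A^t+\sum_{k\ge1}\frac1k\tr(D_iX_r)^k .
\]
The branches agree because both sides are continuous in $r$ and vanish at $r=0$.
The mean square of the part of degree $k\ge1$ in $D_i$ is therefore
\begin{equation}\label{eq:degree}
\sum_{\ell:\,\ell_i=k}\nu(\ell)\,x^{|\ell|}
=\frac1{k^2}\,\E|\tr(D_iX_r)^k|^2 .
\end{equation}

\begin{lemma}\label{lem:block}
Let $D$ be a CUE matrix of size $M$, let $X$ be a fixed contraction, and put
$g=\tr(1-X^*X)$. Then for $k\ge1$ and $0\le c\le1$,
\begin{gather}
1-\frac{kg}M\le\frac{\E|\tr(DX)^k|^2}{\min(k,M)}\le1,\label{eq:linear}\\
1+\sum_{k=1}^M\frac{c^k}k\,\E|\tr(DX)^k|^2\ge\frac{M+1}{g+(1-c)M+1}.
\label{eq:floor}
\end{gather}
\end{lemma}

\begin{proof}
By invariance of the Haar measure we may take $X$ diagonal, with entries
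$\sqrt{y_j}$ and $0\le y_j\le1$. Expand $\tr(DX)^k$ in monomials of these entries.
The coefficients of different monomials are orthogonal, because the law of $D$ is
invariant under multiplication by diagonal phases. So $\E|\tr(DX)^k|^2$ is a
symmetric polynomial in $y$, homogeneous of degree $k$, with nonnegative
coefficients. By (F1) the coefficients sum to $\min(k,M)$. The ratio in
Eq.~\eqref{eq:linear} is thus a convex combination of permutation averages of
monomials. Equation~\eqref{eq:linear} follows from
$1-\prod_az_a\le\sum_a(1-z_a)$ for $z_a\in[0,1]$.

By (F3), the left side of Eq.~\eqref{eq:floor} is at least
\[
\sum_{k=0}^M\frac{e_k(cy)}{\binom Mk}
=(M+1)\int_0^1\prod_{j=1}^M\big(1-u(1-cy_j)\big)\,du
\ge(M+1)\int_0^1(1-u)^{\sum_j(1-cy_j)}\,du .
\]
The equality is the beta integral, and the inequality is $1-ub\ge(1-u)^b$ for
$0\le b\le1$. It remains to note that $\sum_j(1-cy_j)\le g+(1-c)M$.
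\end{proof}

\begin{proposition}\label{prop:timechange}
There are probability distributions $q_{i,k}$ on the integers $t\ge k$, with mean
at most $kN/M_i$, such that
\begin{equation}\label{eq:timechange}
\frac{K(t)}t=\sum_{i=1}^P\sum_{k\ge1}\min\Big(1,\frac{M_i}k\Big)\,q_{i,k}(t).
\end{equation}
Consequently, for every $u\ge0$ and every convex nonincreasing $f\ge0$,
\begin{equation}\label{eq:ceiling}
\sum_{1\le t\le u}\frac{K(t)}t\le Pu,\qquad
\sum_{t\ge1}f(t)\frac{K(t)}t\ge
\sum_{i}\sum_{k\ge1}\min\Big(1,\frac{M_i}k\Big)f\Big(\frac{kN}{M_i}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $q_{i,k}(t)=\frac{k^2}{\min(k,M_i)}\sum_{\ell_i=k,\,|\ell|=t}\nu(\ell)$, so
that Eq.~\eqref{eq:split} becomes Eq.~\eqref{eq:timechange}. By
Eqs.~\eqref{eq:g}, \eqref{eq:degree} and~\eqref{eq:linear},
\[
1-(1-x)\frac{kN}{M_i}\le\sum_tq_{i,k}(t)\,x^t\le1 .
\]
Letting $x\to1$ gives the normalization and the bound on the mean. The first
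inequality in Eq.~\eqref{eq:ceiling} holds because only $k\le u$ contributes. The
second is Jensen's inequality.
\end{proof}

The last expression in Eq.~\eqref{eq:ceiling} is an average of Riemann sums for
the random matrix value $\int f(t)\min(1,N/t)\,dt$. In this sense no coupling can
lower the ramp. Equality holds when $W$ cyclically permutes equal sectors. This
complements the sum rule of Ref.~\cite{BRP}: an early enhancement is repaid at
late times, but it is never overpaid under a convex decreasing weight.

\subsection{Lower bounds on the slope}

Equations~\eqref{eq:split}, \eqref{eq:degree} and~\eqref{eq:floor} with $c=1$,
followed by Jensen's inequality, give
\begin{equation}\label{eq:afloor}
a(T)\ge\frac1T\sum_i\E\,\frac{M_i+1}{g_i+1}\ge\frac{N+P}{N+T}.
\end{equation}
We need a version which uses no times later than $t_*$.

\begin{lemma}\label{lem:trunc}
For every $h>0$,
\begin{equation}\label{eq:trunc}
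\frac1T\Big[P+\sum_{t=1}^{t_*}x^t\frac{K(t)}t\Big]
\ge\sum_i\rho_i\,\E\frac{G}{g_i+h+1}-\frac Gh\,e^{-t_*/T}.
\end{equation}
\end{lemma}

\begin{proof}
For sector $i$ take $c=\max(0,1-h/M_i)$. Proposition~\ref{prop:timechange} gives
$k\sum_{\ell_i=k}\nu(\ell)\le1$. Inserting the factor $c^{\ell_i}\le1$ and then
restoring the terms with $|\ell|>t_*$, we find
\[
1+\sum_{|\ell|\le t_*}\ell_i\,\nu(\ell)\,x^{|\ell|}
\ge1+\sum_{k=1}^{M_i}c^k\Big(\frac1k\E|\tr(D_iX_r)^k|^2-x^{t_*}\Big)
\ge\E\frac{M_i}{g_i+h+1}-\frac{M_i}h\,x^{t_*}.
\]
Sum over $i$, divide by $T$, and use $M_i/T=\rho_iG$.
\end{proof}

\section{The chaotic ramp}\label{sec:chaos}

\begin{theorem}\label{thm:main}
Let $U$ be any model of the form~\eqref{eq:model}, let $1\le t_*\le N$, and
suppose that $\eps=\eps_1(t_*)\le1/4$. Then:
\begin{enumerate}
\item[(a)] $d(T)\le7\eps^{1/4}$ at the time $T=\sqrt\eps\,t_*$;
\item[(b)] $\Delta\le14\eps^{1/4}$;
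\item[(c)] on the same probability space there is a CUE matrix $U'$, of size at
least $(1-5\eps^{1/4})\eps^{-1/2}$, such that
\[
\E|n_U(s)-n_{U'}(s)|\le14\eps^{1/4}s\qquad\text{for all }s>0 .
\]
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections.

\subsection{Saturation of the lower bound}\label{sec:sat}

Put $\sigma=\sqrt\eps\le1/2$ and $T=\sigma t_*$. Since $1/\eps\le t_*\le N$, both
$1/T$ and $1/G$ are at most $\sigma$.

Summation by parts writes $\sum_{t\le t_*}x^t(K(t)/t-1)$ as a convex combination
of the partial sums in Eq.~\eqref{eq:eps}. The left side of
Eq.~\eqref{eq:trunc} is therefore at most $1+\eps t_*/T=1+\sigma$. Take
$h=\sigma G$. The error term in Eq.~\eqref{eq:trunc} is then
$\sigma^{-1}e^{-1/\sigma}\le\sigma$.

Now choose $i$ at random with probabilities $\rho_i$, and set
$z=g_i/G+2\sigma$. Lemma~\ref{lem:trunc} and Eq.~\eqref{eq:g} give
\[
\E z^{-1}\le1+2\sigma,\qquad \E z\le1+2\sigma .
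\]
Adding these shows that $\E[(z-1)^2/z]\le4\sigma$. By the Cauchy--Schwarz
inequality $\E|z-1|\le\sqrt{8\sigma}$. Hence
\begin{equation}\label{eq:delta}
\sum_i\rho_i\delta_i\le\sqrt{8\sigma}+2\sigma\le5\eps^{1/4},
\qquad\text{where }\ \delta_i=\E\Big|\frac{g_i}G-1\Big| .
\end{equation}
So a typical sector is connected to almost the whole Hilbert space within time
$T$. The hypothesis on the SFF is not used again.

\subsection{Thermalization}

We first show that the wave stored in a Haar block has a large component in every
direction.

\begin{lemma}\label{lem:iso}
In the setting of Lemma~\ref{lem:block}, suppose that $\|X\|<1$ and let
$Z=(1-DX)^{-1}$. Then $\E ZZ^*\ge M/(g+2)$ as an operator.
\end{lemma}

\begin{proof}
After a change of basis it suffices to test on the first basis vector $e$. Let
$L_{ab}=\sum_cD_{bc}\,\partial/\partial D_{ac}$. These operators generate left
multiplication, so on polynomials in the entries of $D$ we have $L_{ab}^*=L_{ba}$
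for the Haar inner product. For $F=\tr(DX)^k$ we have
$L_{a1}F=k\,((DX)^k)_{1a}$.

Let $F_0$ be the part of $F$ which does not involve the first row of $D$. Then
$F_0=\tr(DX')^k$ with $X'=X(1-ee^*)$. For $a\ne1$ the operator $L_{a1}$ raises the
degree in the first row by one, and different degrees are orthogonal. Also
$L_{1a}L_{a1}F_0=L_{aa}F_0$, and $\sum_{a\neq1}L_{aa}F_0=kF_0$. Therefore
\[
k^2\,\E\|e^*(DX)^k\|^2\ge\sum_{a\ne1}\E|L_{a1}F_0|^2
=\sum_{a\ne1}\E\,\overline{F_0}\,L_{aa}F_0=k\,\E|F_0|^2 .
\]
The terms of $Z=\sum_k(DX)^k$ are orthogonal, so
\[
\E\|e^*Z\|^2\ge1+\sum_{k\ge1}\frac1k\,\E|\tr(DX')^k|^2 .
\]
Now apply Eq.~\eqref{eq:floor} with $c=1$, noting that $\tr(1-X'^*X')\le g+1$.
\end{proof}

Let $g_{ij}=\|\Pi_j\Psi_r\|_2^2/T$, where $\Psi_r$ is the wave emitted by sector
$i$. Then $\sum_jg_{ij}=g_i$, and $\E g_{ij}\le\rho_jG$ by Eq.~\eqref{eq:Kac}.
Averaging over the phase of $U$, and then using Eq.~\eqref{eq:factor} and
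Lemma~\ref{lem:iso}, we get
\begin{equation}\label{eq:pbar}
\bar p_T(i,j)=\frac{\E\|\Pi_j\Psi_r(1-D_iX_r)^{-1}\|_2^2}{TM_i}
\ge\E\frac{g_{ij}}{\max(G,g_i+2)} .
\end{equation}
The right side is at most $\rho_j$. Consequently
\[
\sum_j\big(\rho_j-\bar p_T(i,j)\big)_+
\le1-\E\frac{g_i}{\max(G,g_i+2)}\le\delta_i+\frac2G .
\]
The left side is the total variation distance from equilibrium. Averaging over
$i$ with Eq.~\eqref{eq:delta} proves Theorem~\ref{thm:main}(a).

\subsection{The eigenstates}

\begin{lemma}\label{lem:pin}
The spectrum of $U$ is almost surely simple. For every sector $i$ and every
measurable $f\ge0$ which does not depend on the phase of its argument,
\begin{equation}\label{eq:pin}
\frac1{M_i}\,\E\sum_nw_i(\psi_n)f(\psi_n)
=\E f\Big(\frac{\Psi_1v}{\|\Psi_1v\|}\Big),
\end{equation}
where $v$ is a uniform unit vector in the sector, independent of $\Psi_1$.
\end{lemma}

\begin{proof}
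The matrix $U(\chi)=e^{i\chi\Pi}U$ has the law of $U$. By (F4) its eigenphases
$\theta_n(\chi)$ have velocities $w_i(\psi_n(\chi))$. A change of variables on
each branch gives
\[
\int_0^{2\pi}d\chi\sum_nw_i(\psi_n(\chi))f(\psi_n(\chi))
=\int_0^{2\pi}d\theta\sum_{(n,\chi):\ e^{i\theta_n(\chi)}=e^{i\theta}}
f(\psi_n(\chi)).
\]
By phase invariance the mean of the last sum can be computed at $\theta=0$. Now
$U(\chi)\psi=\psi$ holds exactly when $\psi=\Psi_1v$ and $e^{i\chi}D_iX_1v=v$.
Given $W$ and the other blocks, $D_iX_1$ is a CUE matrix. By (F1) there are $M_i$
solutions $\chi$, each is simple, and each has a uniformly distributed $v$.

Apply this computation first with $f$ replaced by the indicator that the
eigenvalue is degenerate. The result is zero, and summing over $i$ shows that the
spectrum is simple. For general $f$ it gives Eq.~\eqref{eq:pin}.
\end{proof}

The numbers $w_i(\psi_n)/\rho_i-1$ sum to zero over $n$, so $\Delta_i$ is twice the
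mean of their positive parts. The normalized vector in Eq.~\eqref{eq:pin} has
$w_i=\|\Psi_1v\|^{-2}$. Hence
\begin{equation}\label{eq:Deltai}
\Delta_i=2\,\E\big(1-\rho_i\|\Psi_1v\|^2\big)_+ .
\end{equation}
Equations~\eqref{eq:undamp} and~\eqref{eq:flux} give
\begin{equation}\label{eq:xi}
\rho_i\|\Psi_1v\|^2\ge\frac{r\xi}G,\qquad \xi=M_i\,v^*(1-X_r^*X_r)\,v .
\end{equation}
By (F2), given $X_r$ the variable $\xi$ has mean $g_i$ and variance at most $g_i$.
Thus $\E|\xi-g_i|\le\sqrt G$. Since $(1-ry)_+\le1-r+(1-y)_+$ for $y\ge0$, and
$1-r\le1/T$, we conclude that
\begin{equation}\label{eq:Deltabound}
\Delta_i\le2\Big[\E\Big(1-\frac{g_i}G\Big)_++\frac1{\sqrt G}+\frac1T\Big]
\le2\delta_i+4\eps^{1/4}.
\end{equation}
With Eq.~\eqref{eq:delta} this proves Theorem~\ref{thm:main}(b).

\subsection{The level statistics}

Let $\Pi'$ be a fixed projector of rank $m$ which commutes with every $\Pi_j$.
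The first-return matrix of $U$ on its range is
\begin{equation}\label{eq:Uprime}
U'=\Pi'U\big(1-(1-\Pi')U\big)^{-1}\Pi' .
\end{equation}
It is almost surely defined and unitary, by the argument of
Lemma~\ref{lem:return}.

\begin{lemma}\label{lem:compare}
For every $s>0$,
\[
\E|n_U(s)-n_{U'}(s)|\le
\frac sN\,\E\sum_n\Big|\frac Nm\|\Pi'\psi_n\|^2-1\Big| .
\]
\end{lemma}

\begin{proof}
Consider $e^{-iH}U$ as $H$ runs around the triangle with vertices $0$,
$H_1=(2\pi s/N)\,1$ and $H_2=(2\pi s/m)\,\Pi'$. Each of these matrices has the law
of $U$, so almost surely $1$ is not an eigenvalue at a vertex. The determinant
$e^{-i\tr H}\det U$ does not wind. Hence the signed number of passages of
eigenvalues through $1$ around the triangle is zero.

From $0$ to $H_1$ there are $n_U(s)$ passages, all clockwise. From $0$ to $H_2$,
the map $\psi\mapsto\Pi'\psi$ identifies the fixed vectors of $e^{-ib\Pi'}U$ with
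those of $e^{-ib}U'$. So there are $n_{U'}(s)$ passages, again all clockwise. It
follows that $|n_U(s)-n_{U'}(s)|$ is at most the number of passages on the side
from $H_1$ to $H_2$.

By phase invariance the mean number of passages on that side is the same for
every point of the unit circle. It therefore equals the mean total distance
traveled by the eigenphases, divided by $2\pi$. The velocities have modulus
$|\psi_n^*(H_2-H_1)\psi_n|$, and the eigenvectors have the same law at every point
of the side. This gives the stated bound.
\end{proof}

Choose a sector with $\delta_i\le5\eps^{1/4}$ and take $\Pi'=\Pi_i$. Then
$U'=D_iX_1$ is a CUE matrix of size $M_i\ge\E g_i\ge(1-\delta_i)G$. The bound of
Lemma~\ref{lem:compare} is $s\Delta_i$, so Eq.~\eqref{eq:Deltabound} proves part
(c). The proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{The infinite matrix size limit}\label{sec:limit}

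We now consider sequences of models in which $P$, the $M_i$, $W$ and $t_*$ may all
depend on $N$.

\begin{corollary}\label{cor:limit}
Suppose that $\eps_1(t_*)\to0$ for some $t_*\le N$. Then $\Delta\to0$, and
$d(T)\to0$ for some $T=o(t_*)$. Every correlation function of the unfolded
spectrum converges, as a measure on bounded intervals, to that of the sine
process. Moreover $K(\tau N)/N\to\min(\tau,1)$ weakly, meaning that
\begin{equation}\label{eq:weak}
\frac1{N^2}\sum_{t\ge1}f\Big(\frac tN\Big)K(t)\longrightarrow
\int_0^\infty f(\tau)\min(\tau,1)\,d\tau
\qquad\text{for }f\in C_c^\infty(0,\infty).
\end{equation}
The hypothesis holds if $K(t)\le(1+o(1))t$ uniformly for $t_{\rm Th}<t\le t_*$,
where $t_{\rm Th}\ge1$ and $Pt_{\rm Th}/t_*\to0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, (F1) and stationarity give the first two claims and the
convergence of the unfolded spectrum in distribution. For the correlation
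functions we also need uniform bounds on the moments of $n=n_U(s)$.

Let $e_a$ be a basis vector lying in one sector, let
$\Theta=\exp(i\chi e_ae_a^*)$, and put $U_\chi=\Theta D\Theta W$. This matrix has
the law of $U$. Its eigenphases have velocities
$|\psi(a)|^2+|(W\psi)(a)|^2\ge|\psi(a)|^2$, and its determinant winds twice as
$\chi$ runs over $[0,2\pi]$. So almost every point of the circle is passed exactly
twice. For the arc $I=(0,2\pi s/N]$ this gives
\[
n_{U_\chi}(s)\le n+2,\qquad
\int_0^{2\pi}\frac{d\chi}{2\pi}\,e_a^*\,1_I(U_\chi)\,e_a\le\frac{2s}N .
\]
Write one factor of $n$ as $\sum_ae_a^*1_I(U)e_a$, and average the term $a$ over
$\chi$. The result is $\E n^{k+1}\le2s\,\E(n+2)^k$, which bounds all moments by
induction.

By Poisson summation, the left side of Eq.~\eqref{eq:weak} is the integral of the
Fourier transform of $f$ against the two-point measure of the unfolded spectrum,
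diagonal included. The second moment bound shows that this measure is uniformly
bounded on unit intervals. We may therefore pass to the limit, and the sine
process gives the right side.

The last assertion follows from the first inequality in Eq.~\eqref{eq:ceiling},
which gives $\eps_1(t_*)\le P(1+t_{\rm Th})/t_*+o(1)$.
\end{proof}

When the number of sectors is bounded, the implications can be reversed.

\begin{theorem}\label{thm:equiv}
For models of the form~\eqref{eq:model} with $N\to\infty$ and $P$ bounded, the
following are equivalent.
\begin{enumerate}
\item[(i)] $\eps_1(t_*)\to0$ for some $t_*\le N$.
\item[(ii)] $d(T)\to0$ for some $T=o(N)$.
\item[(iii)] $\Delta\to0$.
\item[(iv)] All correlation functions converge to those of the sine process.
\item[(v)] $K(\tau N)/N\to\tau$ weakly on some interval $(0,\tau_0)$ with
$0<\tau_0\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:limit} shows that (i) implies (ii). Next let $O=\Pi_j-\rho_j$.
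In the eigenbasis of $U$,
\[
M_j\big(\bar p_T(j,j)-\rho_j\big)
=\E\sum_{m,n}|O_{mn}|^2\,{\rm Re}\,\frac{1-x}{1-xe^{i(\theta_m-\theta_n)}}
\ge\E\sum_nO_{nn}^2 .
\]
Since $O_{nn}=w_j(\psi_n)-\rho_j$, this gives $\Delta\le P\sqrt{d(T)}$. So (ii)
implies (iii).

The largest sector has $M_i\ge N/P$ and $\Delta_i\le P\Delta$. Thus (iii) implies
(iv) by Lemma~\ref{lem:compare} and the moment bounds above. The proof of
Eq.~\eqref{eq:weak} shows that (iv) implies (v).

Finally assume (v), and let $F_N(\tau)=N^{-1}\sum_{1\le t\le\tau N}K(t)/t$. These
functions are nondecreasing, and their increments inside $(0,\tau_0)$ converge to
those of $\tau$. Also $F_N(\tau)\le P\tau$ by Eq.~\eqref{eq:ceiling}. Hence
$F_N(\tau)\to\tau$ uniformly on $[0,\tau_0/2]$, which is (i) with
$t_*=\lfloor\tau_0N/2\rfloor$.
\end{proof}

\subsection{Time reversal symmetry}

\begin{theorem}\label{thm:COE}
In Eq.~\eqref{eq:model}, let the blocks be independent matrices from the circular
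orthogonal ensemble (COE), and let $W=W^{\mathsf T}$. Suppose that
$\eps_2(t_*)\to0$ for some $t_*\le N$. Then $\Delta\to0$, and all correlation
functions of the unfolded spectrum converge to their large-size COE limits.
\end{theorem}

\begin{proof}
A COE matrix $D$ of size $M$ is invariant under $D\mapsto VDV^{\mathsf T}$ for
unitary $V$. For $k\le M$ it satisfies~\cite{Haake}
\[
\E|\tr D^k|^2=2k-k\sum_{j=1}^k\frac1{j+(M-1)/2},
\]
which lies between $2k(1-\frac k{M+1})$ and $2k$. The invariance includes scalar
phases, so Lemma~\ref{lem:return} and Eqs.~\eqref{eq:split}
and~\eqref{eq:degree} are unchanged.

The matrix $X_r$ is now symmetric. Takagi's factorization
$X_r=V^{\mathsf T}\sqrt y\,V$ reduces it to diagonal form, and different monomials
are orthogonal by invariance under diagonal $V$. Since
$(1-\frac k{M+1})\binom Mk^{-1}=\binom{M+1}k^{-1}$, (F3) gives
\[
\frac{e_k(y)}{\binom{M+1}k}\le\frac{\E|\tr(DX)^k|^2}{2k}\le1\qquad(k\le M).
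\]
Apply the integral in Lemma~\ref{lem:block} to the $M+1$ variables $(cy,0)$. This
yields Lemma~\ref{lem:trunc} with $K/2$ in place of $K$ and $g_i+h+2$ in place of
$g_i+h+1$. The argument of Section~\ref{sec:sat}, with
$\sigma=\sqrt{\eps_2(t_*)}$, then gives $\sum_i\rho_i\delta_i\to0$.

Write $X_1=V^{\mathsf T}V$. Then $D_iX_1=V^{-1}(VD_iV^{\mathsf T})V$ has a COE
spectrum, and its eigenvectors are $V^{-1}o$ with $o$ uniform on the real sphere.
Lemma~\ref{lem:pin} holds with $v=V^{-1}o$. By (F2), the first inequality in
Eq.~\eqref{eq:Deltabound} holds with $\sqrt{2/G}$ in place of $1/\sqrt G$.
Lemma~\ref{lem:compare} with $\Pi'=\Pi_i$, and the moment bound of
Section~\ref{sec:limit}, use only invariances which the COE has.
\end{proof}

\section{The enhanced ramp}\label{sec:glass}

We return to Haar blocks and ask what can be concluded from a slope larger than
one.

\subsection{The total return probability}

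\begin{theorem}\label{thm:TRP}
For every model of the form~\eqref{eq:model}, every $t\ge1$ and every $T>1$,
\begin{equation}\label{eq:TRP}
|K(t)-tR(t)|\le\frac{t-1}{\min_iM_i}\,K(t),\qquad\qquad
\frac{N+P}{N+T}\le a(T)\le\bar R(T).
\end{equation}
\end{theorem}

\begin{proof}
A homogeneous polynomial of degree $k$ in the entries of a CUE matrix of size $M$
splits into orthogonal components, labeled by the partitions $\lambda$ of $k$ with
at most $M$ rows. Let $H$ run over an orthonormal basis of the Hermitian matrices,
and let $\partial_H$ be the derivative along $D\mapsto e^{isH}D$. The Casimir
operator $-\sum_H\partial_H^2$ acts on the component $\lambda$ by the number
\[
C_M(\lambda)=Mk+2\sum_{(a,b)\in\lambda}(b-a),\qquad
|C_M(\lambda)-Mk|\le k(k-1).
\]

Apply this to $F=\tr U^t$ in each block. Its components $F_{\boldsymbol\lambda}$
are labeled by tuples of partitions with $\sum_i|\lambda^i|=t$. For block $i$ we
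have $\sum_H|\partial_HF|^2=t^2\|\Pi_iU^t\Pi_i\|_2^2$. Dividing by $M_i$, summing
over $i$ and integrating by parts gives
\[
t^2R(t)=\sum_{\boldsymbol\lambda}\E|F_{\boldsymbol\lambda}|^2
\sum_i\frac{C_{M_i}(\lambda^i)}{M_i}.
\]
The inner sum differs from $t$ by at most $t(t-1)/\min_iM_i$, and
$\sum_{\boldsymbol\lambda}\E|F_{\boldsymbol\lambda}|^2=K(t)$. This proves the first
statement.

The lower bound on $a(T)$ is Eq.~\eqref{eq:afloor}. For the upper bound, compare
the equality in Eq.~\eqref{eq:pbar} at $j=i$ with Eqs.~\eqref{eq:split}
and~\eqref{eq:degree}. It suffices to show, for fixed $X$ and $k\ge1$, that
\begin{equation}\label{eq:hook}
\frac1M\,\E\|(DX)^k\|_2^2\ge\frac1k\,\E|\tr(DX)^k|^2 .
\end{equation}
The trace $\tr(DX)^k$ is the alternating sum of the Schur characters of the hooks
$\lambda_b=(k-b,1^b)$, $0\le b<\min(k,M)$. By Schur orthogonality the term $b$ has
mean square $S_b=s_{\lambda_b}(y)/s_{\lambda_b}(1,\dots,1)$, where $y$ is the
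spectrum of $X^*X$. Also $C_M(\lambda_b)=k(M+k-1-2b)$. So Eq.~\eqref{eq:hook} reads
\[
\sum_b(M+k-1-2b)\,S_b\ge M\sum_bS_b .
\]
Sra~\cite{Sra} proved that for $y\ge0$ the ratio
$s_\lambda(y)/s_\lambda(1,\dots,1)$ is nondecreasing in the dominance order of
$\lambda$. Thus $S_b$ is nonincreasing in $b$. The coefficients $M+k-1-2b$ also
decrease, and their average is $\max(k,M)\ge M$. Chebyshev's sum inequality
finishes the proof.
\end{proof}

The first statement is the formula of Ref.~\cite{WS}, with the exact quantum
return probability and no Markov approximation. The second holds beyond the block
Heisenberg times as well. It shows that if $\bar R(T)\to1$ for some $T\ll N$, then
the mean slope $a(T)$ tends to one, for any number of sectors.

\subsection{The support of the eigenstates}

\begin{proposition}\label{prop:deloc}
For every model of the form~\eqref{eq:model}, every $T\ge2$ and every $L>0$,
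\[
\frac1N\,\E\sum_n\ \sum_{i:\ w_i(\psi_n)>L\rho_i}w_i(\psi_n)
\le a(T)\Big(\frac3L+\frac{6T}N\Big).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pin} the left side is
$\sum_i\rho_i\,\mathbb P(\rho_i\|\Psi_1v\|^2<1/L)$. On this event
Eq.~\eqref{eq:xi} and $r\ge2/3$ show that either $\xi<g_i/2$ or $g_i<3G/L$. By
Chebyshev's inequality the first alternative has conditional probability at most
$\min(1,4/g_i)\le5/(g_i+1)$. The indicator of the second is at most
$(3G/L+1)/(g_i+1)$. Finally $\sum_i\rho_i\,\E(g_i+1)^{-1}\le a(T)/G$ by
Eq.~\eqref{eq:afloor}.
\end{proof}

So if $a(T)\ll N/T$, a typical eigenstate puts little weight on sectors where its
density exceeds the uniform one by much more than the factor $a(T)$. It must
therefore occupy sectors of total dimension at least of order $N/a(T)$. Uncoupled
equal blocks show that this order cannot be improved.

\subsection{Reduction to a model with few blocks}

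Suppose that the sectors are divided into $\kappa$ groups, with projectors
$Q_\alpha$ of ranks $N_\alpha$. The flux between the groups is
\[
\phi=\sum_\alpha\phi_\alpha,\qquad
\phi_\alpha=\E\|(1-Q_\alpha)WQ_\alpha\|_2^2 .
\]
The probability per step of leaving a group is $\phi/N$ on average, so $N/\phi$
plays the role of the escape time.

\begin{theorem}\label{thm:glass}
Consider models of the form~\eqref{eq:model} with $\kappa$ fixed and
$N_\alpha/N\to\pi_\alpha>0$. Suppose that $\eps_\kappa(t_*)\to0$ for some
$t_*\le N/(1+\phi)$. Then:
\begin{enumerate}
\item[(a)] the eigenstates are spread evenly within each group,
\[
\frac1N\,\E\sum_n\sum_\alpha\sum_{i\in\alpha}
\Big|w_i(\psi_n)-\frac{M_i}{N_\alpha}\|Q_\alpha\psi_n\|^2\Big|\to0;
\]
\item[(b)] there is a matrix $U'$ with $\E|n_U(s)-n_{U'}(s)|\to0$ for every $s>0$,
whose law is that of a model~\eqref{eq:model} with exactly $\kappa$ blocks; the
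block sizes diverge in the proportions $\pi_\alpha$, and the coupling is random
with flux at most $\phi$;
\item[(c)] if also $\phi\to0$, the unfolded spectrum converges in distribution to
the union of $\kappa$ independent sine processes of densities $\pi_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\sigma=\sqrt{\eps_\kappa(t_*)}$, $T=\sigma t_*$ and $G_\alpha=N_\alpha/T$.
Then $1+\phi\le\sigma G$ and $1/T\le\sigma$. Fix a group, write $Q=Q_\alpha$, and
let $i$ be one of its sectors.

\emph{Eliminating the other groups.} Multiply all blocks outside the group by a
number $\zeta$ with $|\zeta|\le1$. The group then sees the effective coupling
\[
W_\zeta=QW\big(1-\zeta(1-Q)U\big)^{-1}Q ,
\]
which is independent of its own blocks. The norm computation of
Lemma~\ref{lem:return} shows that $W_\zeta$ is a contraction, and that it is
unitary for almost every $\zeta$ on the unit circle. Let $\Phi_\zeta$ and
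$\Xi_\zeta$ be the maps $\Psi_r$ and $X_r$ built from the blocks of the group and
the coupling $W_\zeta$. The column $V_\zeta=(\Xi_\zeta,\,T^{-1/2}\Phi_\zeta)$ is a
contraction, and it is analytic for $|\zeta|<1$.

At $\zeta=0$ the outside absorbs, and Eq.~\eqref{eq:flux} acquires a leakage term:
\begin{equation}\label{eq:leak}
g_i^0:=\tr(1-\Xi_0^*\Xi_0)=\frac{\|\Phi_0\|_2^2}T+f_i,\qquad
f_i=x\,\|(1-Q)W\Phi_0\|_2^2 .
\end{equation}
The evolution $A_0=(Q-\Pi_i)UQ$ satisfies $\Pi_i\le Q-A_0A_0^*$, so the
telescoping argument gives $\E_D\Phi_0\Phi_0^*\le Q$. Hence $\E f_i\le\phi_\alpha$
and $\E g_i^0\le G_\alpha+\phi_\alpha$.

\emph{Saturation.} Setting $\zeta=0$ selects the closed paths which stay inside
the group. Equation~\eqref{eq:degree} holds for these paths with $\Xi_0$ in place
of $X_r$. All other paths contribute positively to Eq.~\eqref{eq:split}, so
Lemma~\ref{lem:trunc} holds with $g_i^0$ in place of $g_i$. In each group choose
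$i$ with probabilities $M_i/N_\alpha$, and set
$z_\alpha=(g_i^0+2\sigma G)/G_\alpha$. As in Section~\ref{sec:sat},
\[
\sum_\alpha\E z_\alpha^{-1}\le\kappa+2\sigma,\qquad \E z_\alpha\le1+O(\sigma).
\]
Thus $\sum_\alpha\E[(z_\alpha-1)^2/z_\alpha]=O(\sigma)$. By Eq.~\eqref{eq:leak},
$\|\Phi_0\|_2^2/N_\alpha\to1$ in probability.

The outside blocks have a uniform common phase, so $V_1$ has the law of $V_\zeta$
at a uniform point of the circle, jointly with $V_0$. Parseval's identity gives
\[
\E\|V_1-V_0\|_2^2=\E\|V_1\|_2^2-\E\|V_0\|_2^2\le\E f_i\le\phi_\alpha=o(G_\alpha).
\]
Hence $\|\Phi_1\|_2^2/N_\alpha\to1$ in probability as well.

\emph{Eigenstates.} As in Eq.~\eqref{eq:Deltai}, Lemma~\ref{lem:pin} gives
\begin{equation}\label{eq:group}
\frac1{N_\alpha}\,\E\sum_n\Big|\frac{N_\alpha}{M_i}w_i(\psi_n)-\|Q\psi_n\|^2\Big|
=2\,\E\Big(1-\frac{M_i}{N_\alpha}\|Q\Psi_1v\|^2\Big)_+ .
\end{equation}
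The vector $Q\Psi_1v$ is the undamped wave of the group with coupling $W_1$. So
the first inequality in Eq.~\eqref{eq:Deltabound} applies to that system. It
bounds Eq.~\eqref{eq:group} by
\[
2\Big[\E\big(1-\|\Phi_1\|_2^2/N_\alpha\big)_++G_\alpha^{-1/2}+T^{-1}\Big].
\]
The average of this bound over $i$ tends to zero, which proves (a).

\emph{Levels.} In each group pick a sector $i_\alpha$ for which the last bound
tends to zero. Its size diverges, because $M_i\ge\|\Phi_1\|_2^2/T$. Fix a large
number $m_0$. Let $\Pi'_\alpha$ be a projector of rank
$m_\alpha=\lfloor\pi_\alpha m_0\rfloor$ inside sector $i_\alpha$, and let
$\Pi'=\sum_\alpha\Pi'_\alpha$. By Lemma~\ref{lem:pin} and (F2),
\[
\E\sum_n\Big|\frac{\|\Pi'_\alpha\psi_n\|^2}{m_\alpha}
-\frac{w_{i_\alpha}(\psi_n)}{M_{i_\alpha}}\Big|\le m_\alpha^{-1/2}.
\]
Combine this with Eq.~\eqref{eq:group} and $\sum_\alpha\|Q_\alpha\psi_n\|^2=1$.
For the matrix $U'$ of Eq.~\eqref{eq:Uprime}, Lemma~\ref{lem:compare} then gives
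\begin{equation}\label{eq:reduce}
\E|n_U(s)-n_{U'}(s)|\le s\,\big(o(1)+O(m_0^{-1/2})\big).
\end{equation}
Multiplying $U$ on the left by a unitary supported on one $\Pi'_\alpha$ preserves
its law, and it multiplies $U'$ on the left by the same unitary. So $U'$ has the
law of $D'U'$, where $D'$ consists of $\kappa$ fresh Haar blocks. This is a model
of the form~\eqref{eq:model}.

The flux out of its block $\alpha$ is $m_\alpha-\E\|U'_{\alpha\alpha}\|_2^2$. To
bound it, replace $U$ by $r'U$ with $r'<1$ in Eq.~\eqref{eq:Uprime}, and introduce
$\zeta$ outside group $\alpha$. By Parseval's identity, setting $\zeta=0$ can only
decrease $\E\|U'_{\alpha\alpha}\|_2^2$. At $\zeta=0$ the computation following
Eq.~\eqref{eq:leak} applies with $\Pi'_\alpha$ in place of $\Pi_i$. It gives
$m_\alpha-\E\|U'_{\alpha\alpha}\|_2^2\le(1-r'^2)N_\alpha+\phi_\alpha$. Letting
$r'\to1$ shows that the flux is at most $\phi_\alpha$. Part (b) follows by letting
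$m_0$ grow slowly with $N$.

Finally suppose that $\phi\to0$, and keep $m_0$ fixed. The off-diagonal blocks of
$U'$ tend to zero, so $D'U'$ converges in law to a direct sum of independent CUE
matrices of sizes $m_\alpha$. Now let $m_0\to\infty$, and use
Eq.~\eqref{eq:reduce} and (F1). This proves (c).
\end{proof}

\section{Conclusion}\label{sec:concl}

For Floquet systems made of independent Haar blocks, the random matrix slope is
asymptotically the smallest mean slope that any coupling can produce before the
Heisenberg timescale. A system which attains it on an initial interval much longer
than the number of blocks thermalizes over the blocks, has eigenstates spread
evenly over them, and has sine process statistics. This gives a reason, independent
of the coupling, why the block Heisenberg time of Ref.~\cite{BRP} should govern the
eigenstates as well as the shape of the SFF. It also explains the reach of block
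models. When the enhancement of the ramp equals the number of known metastable
groups, the interior of each group leaves no trace in the local spectrum beyond an
effective coupling between the groups.

Three questions remain open. The first is whether the same conclusions hold for
Hamiltonians with Gaussian blocks, where the decomposition~\eqref{eq:split} is not
exact. The second is whether the groups in Theorem~\ref{thm:glass} can be found
from the SFF when they are not given in advance. This would require showing that a
persistent slope is an integer even when $P$ is very large. The third concerns the
phase $1+d<\gamma<2$ of the BRP model. There the ramp appears only after the block
Heisenberg time and the eigenstates are not expected to be ergodic, so a spectral
criterion for sine statistics would have to rest on a different mechanism.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

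We show that Corollary~\ref{cor:limit} fails if the term $P$ is removed from
Eq.~\eqref{eq:eps}. Take $P=N=2n$, so that $D$ is a diagonal matrix of random
phases.

A unitary Hessenberg matrix with positive subdiagonal is determined by its
Verblunsky coefficients. Up to sign and complex conjugation these are its leading
principal minors. Killip and Nenciu~\cite{KN} showed that for suitable independent,
rotation invariant coefficients the eigenvalues form the circular ensemble with
$\beta=4$. Multiply such a matrix by diagonal phases, and restore the positive
subdiagonal by a diagonal conjugation. This only rotates the coefficients, so it
does not change the law of the spectrum.

Let $W$ be the direct sum of two independent matrices of this kind, each of size
$n$. The spectrum of $DW$ is then the union of two independent $\beta=4$ ensembles.
Each has form factor $(t/2)(1+O(t/n))$ for $t\ll n$~\cite{Haake}, so
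$K(t)=t(1+o(1))$ for all $t=o(N)$. Without the term $P$ the excess would tend to
zero for any $t_*=o(N)$. Yet levels from different halves do not repel, so the
limit is not the sine process.

\end{document}
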